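# Identifiability in Random Dot Product Interaction Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random dot product interaction hypergraph of Chan and Lubberts, every interaction has its own latent position and is a weighted sample of nodes, drawn without replacement. We ask whether the latent positions of the $n$ nodes can be learned, up to a linear change of coordinates, from an unlimited number of interactions. The answer depends non-monotonically on the interaction size $k$. For generic parameters in dimension $d$, the positions can be estimated at the parametric rate when $3\le k\le n/2-O(\sqrt{dn\log n})$. They are not identifiable when $k>n/2$, nor when $k=2$ and $3\le d\le n/4$. In dimension two the threshold is exact: for $n\ge33$ and $k\ge3$, the positions are identifiable if and only if $k\le n/2$.

## 1. Introduction

Latent position models describe a network by assigning a vector to each node, and most inference in these models begins by estimating those vectors. For random dot product graphs, deciding what can be estimated is a matter of linear algebra, because the matrix of edge probabilities has the same column space as the matrix of latent positions (Rubin-Delanchy et al., 2022).

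Chan and Lubberts (2025) proposed an analogue for data such as emails and synapses, where the sampled units are interactions among several nodes. An interaction with latent position $y$ gives node $i$ the weight $\langle x_i,y\rangle$ and draws its members one at a time, without replacement. They prove that a spectral method perfectly clusters the interactions in the blockmodel case, even when the number of nodes stays bounded, and they leave the dot product models for future work.

For those models it is not evident that the data determine the node positions at all. Each interaction brings a new unknown parameter, and sampling without replacement is nonlinear in the weights. We study this question for generic parameters, with $n$ nodes in dimension $d$ and $m\to\infty$ interactions of size $k$. There are four findings.

- **Interactions of intermediate size determine the positions.** They can be estimated at rate $m^{-1/2}$ from $k=3$ up to $k=n/2-O(\sqrt{dn\log n})$. When $d=2$ and $n\ge33$, this range extends to $k=\lfloor n/2\rfloor$.
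- **Large interactions do not.** Every small perturbation of the positions can reproduce exactly the same distribution of interactions, simultaneously for all sizes $k>n/2$.
- **Neither do pairs.** If $k=2$ and $3\le d\le n/4$, a family of latent geometries of dimension $\binom{d-1}{2}$ fits the data exactly.
- **The spectral method does not carry over.** For fixed $n$, no choice of eigenvectors of the hollowed Gram matrix is consistent.

The main tool is a description of all statistics of an interaction whose mean does not depend on its latent position. They correspond to linear functionals on low-degree polynomials over the Boolean cube, and the threshold $n/2$ comes from the middle layer of the cube.

Earlier work on hyperedge embeddings includes Wu et al. (2024) and the random effects approach of Li et al. (2026). In the former, nodes join a hyperedge independently, identifiability concerns affine reparametrizations, and estimation lets both $n$ and $m$ grow. Weighted sampling without replacement is also the Plackett–Luce model of rankings. Identifiability has been studied for its finite mixtures (Zhao et al., 2016; Zhang et al., 2022) and for low-rank log-weights under anchor conditions (Shi, 2026). Those results use ordered choices. Here only an unordered set is seen, and the mixing distribution is unrestricted. We know of no earlier identifiability result in this setting.

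The closest work in method concerns incidental parameters in panel data (Neyman and Scott, 1948). Seeking statistics whose mean is free of the nuisance parameter is the functional differencing of Bonhomme (2012); see Davezies et al. (2020) and Dano et al. (2026) for constructions and counts in logit models. The principle that identification fails on an open set when no such statistic exists is due to Chamberlain (2010), and Lemma 14 adapts his argument. What we add is the characterization of these statistics for sampling without replacement, the size at which they disappear, and a proof that they identify the parameter globally. A related degree threshold at $n/2$ appears for subset sum in proof complexity (Impagliazzo et al., 1999).

Section 2 sets up the model and describes the statistics with constant mean. Section 3 states the results, and Section 4 discusses what they leave open. The proofs are in the Appendix.

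## 2. Model and notation

### 2.1 Notation

Unless stated otherwise, $2\le d<n$ and $2\le k<n$. Let $\Omega_j$ be the family of $j$-subsets of $[n]$. We write $T+i$ for $T\cup\{i\}$, $T^c$ for $[n]\setminus T$, and $1_T$ for the indicator vector of $T$. For $v\in\mathbb R^n$ and a matrix $X$ with rows $x_i$, put $v(A)=\sum_{i\in A}v_i$ and $x(A)=\sum_{i\in A}x_i$. Statistics $c$ and laws $P$ on $\Omega_k$ are both treated as vectors, so $\langle c,P\rangle$ is the mean of $c$.

Let $\mathrm{Gr}$ be the compact manifold of $d$-planes through the origin of $\mathbb R^n$. Its dimension is $g=d(n-d)$. Its metric $\|\sin\Theta(V,V')\|$ is the spectral norm of the difference of the orthogonal projections. Let $\mathrm{Gr}_+$ be the open set of planes containing a vector with all entries positive. A statement holds for *generic* $V$ if it holds on an open dense semialgebraic subset of $\mathrm{Gr}_+$. Such a subset has full measure.

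### 2.2 Random dot product interaction hypergraphs

**Definition 1** (after Chan and Lubberts, 2025). Let $X\in\mathbb R^{n\times d}$ have rank $d$, with the node positions as its rows. Interaction $p$ has a size $k_p$, a position $y_p\in\mathbb R^d$, and weights $w=Xy_p$, which we assume are positive. Starting from $T_0=\varnothing$, form $T_{j+1}$ by adding a node $i\notin T_j$ with probability $w_i/w(T_j^c)$. We observe the set $e_p=T_{k_p}$. Different interactions are independent.

This also covers their generalized model with an indefinite inner product, since the signs can be absorbed into $y_p$. The law of $T_j$ is

$$
P^j_w(S)=\sum_{(i_1,\dots,i_j)}\ \prod_{s=1}^{j}\frac{w_{i_s}}{w(\{i_1,\dots,i_{s-1}\}^c)},\qquad S\in\Omega_j, \tag{1}
$$

where the sum is over the orderings of $S$.

An invertible linear map of the node positions can be undone by transforming the $y_p$. The most one can hope to learn is therefore the column space $V$ of $X$. The scale of the weights is also irrelevant, so we take them in
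$$V_+=\{w\in V:\ w>0,\ w([n])=1\}.$$

**Definition 2** (Identifiability). A *mixing law* on $V$ is a probability measure $F$ on $V_+$. Put $P^k_F=\int P^k_w\,dF(w)$. We say that $V$ is *identified from size $k$* at $F$ if no other $V'\in\mathrm{Gr}_+$ has a mixing law $F'$ with $P^k_{F'}=P^k_F$.

Given $V$, a statement holds for *generic* $F$ if it holds on an open dense set of mixing laws in the weak topology. Densities are taken with respect to $(d-1)$-dimensional Lebesgue measure on $V_+$.

**Remark 3.** Definition 2 also governs the model with nonrandom $y_p$. Our positive result is stated for deterministic weights. Conversely, suppose that $P^k_{F'}=P^k_F$ for all sizes that occur, and draw the weights independently from $F$ or from $F'$. The two data sets have the same law for every $m$. An estimator that was consistent along almost every weight sequence in both cases would converge in probability to both $V$ and $V'$.

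The following statistics are defined by linear equations that involve only the last draw.

**Definition 4** (Neutral statistics). A statistic $c:\Omega_k\to\mathbb R$ is *neutral* for $V$ if for every $T\in\Omega_{k-1}$ there is a number $\lambda(T)$ such that

$$
\sum_{i\notin T}c(T+i)\,x_i=\lambda(T)\,x(T^c). \tag{2}
$$

The neutral statistics form a vector space $C_k(V)$, which contains the constants.

**Assumption 1** (Separated positions). No two of the vectors $x(A)$, $\varnothing\ne A\subseteq[n]$, are linearly dependent.

This holds for generic $V$, because $d\ge2$ and any two distinct nonempty sets have linearly independent indicators.

**Lemma 5** (Statistics with constant mean). *A neutral statistic has the same mean under all $P^k_w$, $w\in V_+$. Conversely, suppose Assumption 1 holds, and let $c_j:\Omega_j\to\mathbb R$ for $1\le j\le k$. If $\sum_j\langle c_j,P^j_w\rangle$ is constant on $V_+$, then $c_k$ is neutral.*

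It follows that the affine space

$$
L_k(V)=P^k_w+C_k(V)^\perp
$$

does not depend on the choice of $w\in V_+$ and contains every $P^k_F$. Under Assumption 1 it is exactly the affine hull of these laws.

**Lemma 6** (Number of neutral statistics). *Let $V$ be generic.*

1. *If $2k>n-d+2$, every neutral statistic is constant.*
2. *If $d=2$ and $2k\le n$, then $\dim C_k(V)=\binom nk-\binom n{k-1}$.*

## 3. Theoretical Properties

We begin with two examples. The first exhibits a neutral statistic, and the second shows how abruptly these statistics disappear.

**Example 1.** Let $d=k=2$, $n\ge6$ and $x_i=(1,i)$. Put $(a_1,a_2,a_3)=(b_4,b_5,b_6)=(1,-2,1)$. Let $c(\{i,j\})=a_ib_j$ for $i\le3<j\le6$, and let $c=0$ on other pairs. Then (2) holds with $\lambda=0$, and $c$ has mean zero whatever the position of the interaction.

**Example 2.** Let $d=2$, $n=40$, and let $V$ be generic. At $k=20$ the space of neutral statistics has dimension $6{,}564{,}120{,}420$, the twentieth Catalan number. At $k=21$ it has dimension one.

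To estimate $V$, we look for a plane whose neutral statistics have nearly the right sample means. In a nonuniform hypergraph it is enough to use the interactions of one suitable size.

> **Algorithm 1** (Minimum distance estimate)
>
> **Input:** interactions $e_1,\dots,e_m\in\Omega_k$ and the dimension $d$.
>
> 1. Form their empirical law $\hat P$.
> 2. For $V'\in\mathrm{Gr}_+$, obtain $L_k(V')$ from the linear system (2). Let $\delta(V')$ be its Euclidean distance from $\hat P$.
> 3. Return any $\hat V$ with $\delta(\hat V)\le\inf_{V'}\delta(V')+1/m$.

**Theorem 7** (Recovery from intermediate sizes). *Suppose that one of the following holds:*

- *(a) $3\le k\le n/2-2\sqrt{dn(1+\log(n/d))}$;*
- *(b) $k=3$ and $n\ge7d+3$;*
- *(c) $d=2$, $n\ge33$ and $3\le k\le n/2$.*

*Then for generic $V$ and generic $F$, the plane $V$ is identified from size $k$. Moreover, for any sequence of weight vectors in $V_+$ whose empirical distribution converges weakly to $F$,*
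$$\|\sin\Theta(\hat V,V)\|=O_{\mathbb P}(m^{-1/2}).$$

The next theorem shows that large interactions fail even when many sizes are observed and all are known to share one mixing law.

**Theorem 8** (Large interactions). *Let $V$ be generic, and let $F$ be generic or have a density. Then every $V'$ in some neighborhood of $V$ has a mixing law $F'$, with a density, such that*
$$P^k_{F'}=P^k_F\qquad\text{for all }k>(n-d+2)/2.$$

Pairs fail for a different reason. They admit many neutral statistics, but the resulting equations have a continuum of solutions.

**Theorem 9** (Pairwise interactions). *Let $d\ge3$ and $n\ge4d$, and let $V$ and $F$ be generic. There is a smooth family of planes through $V$, of dimension $\binom{d-1}{2}$, each of which has a mixing law $F'$ with $P^2_{F'}=P^2_F$.*

Theorems 7 and 8 immediately give the threshold.

**Corollary 10.** *For generic parameters with $d=2$, $n\ge33$ and $k\ge3$, the plane $V$ is identified from size $k$ if and only if $k\le n/2$. More generally, suppose $d=o(n)$, $k\ge3$ and $k/n\to\alpha$. For all large $n$, the plane is generically identified if $\alpha<1/2$ and generically not identified if $\alpha>1/2$.*

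Chan and Lubberts estimate the node subspace of a blockmodel by eigenvectors of $\mathcal H(RR^\top)$, where $R$ is the incidence matrix and $\mathcal H$ sets the diagonal to zero. This step cannot replace Algorithm 1.

**Proposition 11** (Spectral inconsistency). *Let $V$ and $F$ be generic. Suppose all interactions have size $k$ and the empirical distribution of their weights converges weakly to $F$. There is $\eta>0$ such that, with probability tending to one, every $d$-plane spanned by eigenvectors of $\mathcal H(RR^\top)$ is at distance at least $\eta$ from $V$.*

These results do not conflict with perfect clustering in the blockmodel, whose repeated positions violate Assumption 1. If $x_i=x_j$, symmetry alone gives the statistic $\mathbf 1\{i\in e\}-\mathbf 1\{j\in e\}$ mean zero at every size.

## 4. Discussion

With generic node positions, the interaction size decides whether the latent geometry can be learned at all. The threshold $n/2$ is tied to drawing nodes successively. Under the other standard rule, where $S$ has probability proportional to $\prod_{i\in S}w_i$, the laws span a space of dimension at most $\binom{k+d-1}{k}$. Nonzero statistics with mean zero then exist for every $k\le n-d$.

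Several questions remain. We have not treated $d=k=2$. For $d\ge3$ we leave a window of width $O(\sqrt{dn\log n})$ below $n/2$. Closing it appears related to computing Hilbert functions of ideals generated by squares of generic linear forms, which are known only in special cases (Sturmfels and Xu, 2010; Boij and Lundqvist, 2026).

Our statements are for each fixed $n$. We have not quantified the constant in Theorem 7, the neighborhood in Theorem 8, or the bias in Proposition 11, and the last two may be small when $n$ is large. Finally, Algorithm 1 involves a nonconvex minimization, and we make no claim about its running time.

## Appendix A. Proofs

We use three standard facts.

**(F1)** Suppose the coefficients of a homogeneous linear system are polynomials in $X$. Outside a proper algebraic set of matrices $X$, its solution space has the smallest dimension that it has at any $X$. One example therefore bounds the generic dimension from above.

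**(F2)** For $1\le j\le N$, the inclusion matrix between the $(j-1)$-subsets and the $j$-subsets of $[N]$ has real rank $\min\{\binom N{j-1},\binom Nj\}$ (Gottlieb, 1966).

**(F3)** Semialgebraic sets and maps have the following properties (Bochnak et al., 1998).

- A map does not increase dimension, and an injective map preserves it.
- The points whose fiber has dimension $r$ form a semialgebraic set $B$, and the preimage of $B$ has dimension $\dim B+r$.
- For nonempty $S$, $\dim(\overline S\setminus S)<\dim S$.
- A subset of a manifold has full dimension exactly when it has nonempty interior.
- A lower-dimensional subset of an affine space lies in the zero set of a nonzero polynomial on that space.

### A.1 Neutral statistics

Let $\mathcal E_j$ be the space of real functions on the subsets of $[n]$ of size at most $j$, with $\mathcal E_{-1}=0$. For $v\in\mathbb R^n$, define $G_v:\mathcal E_j\to\mathcal E_{j-1}$ by

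$$
G_vf(T)=\sum_{i=1}^n v_i\,[f(T\cup\{i\})-f(T)].
$$

The difference operators in this sum commute, so $G_vG_w=G_wG_v$. For $w>0$, the equation $G_wf(T)=0$ expresses $f(T)$ as the expected value of $f$ after one more draw. Downward recursion gives the following.

$(*)$ *If $w>0$, each $c:\Omega_j\to\mathbb R$ has exactly one extension $f\in\mathcal E_j$ with $G_wf=0$, and $f(\varnothing)=\langle c,P^j_w\rangle$.*

For any matrix $X$ with column space $V$, let
$$H_k(X)=\{f\in\mathcal E_k:\ G_vf=0\text{ for all }v\in V\}.$$

**Lemma 12** (Extension to smaller sets). *For $V\in\mathrm{Gr}_+$, restriction to $\Omega_k$ is an isomorphism from $H_k(X)$ onto $C_k(V)$.*

**Proof.** If $f\in H_k(X)$, its restriction satisfies (2) with $\lambda(T)=f(T)$. Restriction is injective by $(*)$.

Now let $c$ be neutral. Fix $w\in V_+$ and let $f$ be the extension with $G_wf=0$. Equation (2) says that $\sum_{i\notin T}c(T+i)v_i=\lambda(T)v(T^c)$ for all $v\in V$. Taking $v=w$ shows that $f=\lambda$ on $\Omega_{k-1}$. Hence $G_vf$ vanishes on $\Omega_{k-1}$ for every $v\in V$. Also $G_w(G_vf)=G_v(G_wf)=0$. Uniqueness in $(*)$, with $j=k-1$, gives $G_vf=0$. ∎

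**Proof of Lemma 5.** If $c$ is neutral with extension $f\in H_k(X)$, then $(*)$ gives $\langle c,P^k_w\rangle=f(\varnothing)$ for every $w\in V_+$.

For the converse, put $\psi_T(w)=\sum_{i\notin T}c_k(T+i)w_i$. The hypothesis reads

$$
\sum_{T\in\Omega_{k-1}}P^{k-1}_w(T)\,\frac{\psi_T(w)}{w(T^c)}+\sum_{j<k}\langle c_j,P^j_w\rangle=\text{constant}. \tag{3}
$$

By homogeneity, this holds on an open cone in $V$. It is therefore an identity of rational functions on $V$. By (1), the denominators in $P^j_w$ for $j<k$ have the form $w(B^c)$ with $|B|\le k-2$.

Fix $T\in\Omega_{k-1}$. Take $w^0\in V$ with $w^0(T^c)=0$ and $w^0(A)\ne0$ for every other nonempty $A$. By Assumption 1, such points are dense in the hyperplane $\{w\in V:w(T^c)=0\}$. Multiply (3) by $w(T^c)$ and let $w\to w^0$. This gives
$$P^{k-1}_{w^0}(T)\,\psi_T(w^0)=0,$$
where the first factor is defined by (1).

For $B\subsetneq T$ we have $w^0(B^c)=w^0(T\setminus B)$. So the first factor equals the rational expression for the total probability of all orderings of $T$ when $T$ is the whole population. That expression is identically $1$. Thus $\psi_T$ vanishes on the hyperplane, and on $V$ it is a multiple of $w\mapsto w(T^c)$. This is (2). ∎

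We next translate these equations to the Boolean cube. Let $\mathcal B_j$ be the space of functions of $z\in\{0,1\}^n$ given by polynomials of degree at most $j$. The functions $u_T=\prod_{i\in T}(1-z_i)$, $|T|\le j$, form a basis. Put $\ell_v=\sum_iv_iz_i$ and
$$I_k(V)=\sum_{v\in V}\ell_v\,\mathcal B_{k-1}\subseteq\mathcal B_k.$$

Identify $f\in\mathcal E_k$ with the linear functional $u_T\mapsto f(T)$ on $\mathcal B_k$. Since $\ell_vu_T=\sum_{i\notin T}v_i(u_T-u_{T+i})$, this functional sends $\ell_vu_T$ to $-G_vf(T)$. Therefore $H_k(X)$ is the annihilator of $I_k(V)$.

For $V\in\mathrm{Gr}_+$, Lemma 12 shows that $P\in L_k(V)$ exactly when $\sum_SP(S)f(S)=f(\varnothing)$ for all $f\in H_k(X)$. Equivalently,

$$
P\in L_k(V)\iff 1-\sum_{S\in\Omega_k}P(S)\,u_S\in I_k(V). \tag{4}
$$

**Proof of Lemma 6, part 1.** By (F1) and Lemma 12, it suffices to find one $X$ with $\dim H_k(X)\le1$. Let $N=n-d+2$ and $s=\lfloor N/2\rfloor$, so that $k\ge s+1$. Take the membership matrix of the partition into $[s]$, $[N]\setminus[s]$, and $d-2$ singletons.

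The equations for the singleton columns give $f(T)=f(T\cap[N])$. We may therefore work on $\{0,1\}^N$. There it suffices to show that $\ell\,\mathcal B_{k-1}+\ell'\mathcal B_{k-1}$ has codimension at most one in $\mathcal B_k$, where

$$
\ell=\sum_{i>s}z_i-\sum_{i\le s}z_i,\qquad \ell'=\sum_iz_i .
$$

Put $\zeta_i=1-z_i$ for $i\le s$ and $\zeta_i=z_i$ for $i>s$, and write $\zeta^T=\prod_{i\in T}\zeta_i$. Then $\ell=\sum_i\zeta_i-s$, so

$$
\ell\,\zeta^T=(|T|-s)\,\zeta^T+\sum_{i\notin T}\zeta^{T+i}. \tag{5}
$$

Work modulo $\ell\,\mathcal B_{k-1}$. By (5), a monomial of degree $j<s$ is congruent to a combination of monomials of degree $j+1$. For $s<j\le\min(k,N)$, we have $\binom Nj\le\binom N{j-1}$. By (F2), the sums in (5) with $|T|=j-1$ then span all monomials of degree $j$. Each such monomial is thus congruent to a combination of monomials of degree $j-1$. Hence every element of $\mathcal B_k$ is congruent to a combination of the $\zeta^S$ with $|S|=s$.

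On the slice $\Sigma=\{\ell=0\}$, these monomials are the indicators of the individual points. This has two consequences. Every function on $\Sigma$ is the restriction of an element of $\mathcal B_s\subseteq\mathcal B_{k-1}$. Also, every element of $\mathcal B_k$ that vanishes on $\Sigma$ lies in $\ell\,\mathcal B_{k-1}$.

Let $p\in\mathcal B_k$ vanish at $z=0$. Since $\ell'$ vanishes only at $z=0$, there is $q\in\mathcal B_{k-1}$ with $\ell'q=p$ on $\Sigma$. Then $p-\ell'q\in\ell\,\mathcal B_{k-1}$. Such $p$ form a hyperplane in $\mathcal B_k$, which proves the claim. ∎

Part 2 follows from Lemma 12 and the next statement. Write $X_{-i}$ for $X$ with row $i$ deleted.

**Lemma 13** (Fixing a node). *Let $d=2$ and $1\le k\le n/2$, and let $V$ be generic. Then $\dim H_k(X)=\binom nk-\binom n{k-1}$. For each node $i$, the map $f\mapsto f(\,\cdot\,+i)$ sends $H_k(X)$ onto $H_{k-1}(X_{-i})$.*

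**Proof.** Let $w>0$ and $v$ span $V$. By $(*)$, the kernel of $G_w$ in $\mathcal E_j$ has dimension $\binom nj$. The operator $G_v$ maps this space for $j=k$ into the one for $j=k-1$, with kernel $H_k(X)$. So
$$\dim H_k(X)\ge\binom nk-\binom n{k-1}.$$

The stated map takes values in $H_{k-1}(X_{-i})$ directly from the definition. We bound its kernel by (F1), taking $x_i=(0,1)$ and all other rows equal to $(1,0)$. An element $f$ of the kernel vanishes on sets containing $i$. The equations for the second column then force it to vanish on all sets of size less than $k$. The equations for the first column place its remaining values in the kernel of the inclusion matrix on $n-1$ points. Since $n\ge2k$, (F2) bounds the dimension by $\binom{n-1}k-\binom{n-1}{k-1}$.

Now induct on $k$, starting from $\dim H_0=1$. The target has dimension $\binom{n-1}{k-1}-\binom{n-1}{k-2}$. This number and the bound on the kernel add up to the lower bound on $\dim H_k(X)$. Equality holds throughout, so the map is onto. ∎

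### A.2 The negative results

For a set $\mathcal K$ of sizes, put $\Pi_w=(P^k_w)_{k\in\mathcal K}$ and $\Pi_F=\int\Pi_w\,dF(w)$. Let $\mathcal M(V)$ be the convex hull of $\{\Pi_w:w\in V_+\}$, and let $\mathcal A(V)$ be its affine hull. Call $F$ *interior* if $\Pi_F$ lies in the relative interior of $\mathcal M(V)$.

**Lemma 14** (Interior mixing laws).

1. *Every law with a density is interior, and so is a generic law.*
2. *If a polynomial $\Phi$ is not identically zero on $\mathcal A(V)$, then $\Phi(\Pi_F)\ne0$ for generic $F$.*
3. *Let $F$ be interior and $V'$ sufficiently close to $V$. If $\Pi_F\in\mathcal A(V')$ and $\dim\mathcal A(V')\le\dim\mathcal A(V)$, then $\Pi_F=\Pi_{F'}$ for some law $F'$ on $V'_+$ with a density.*

**Proof.** (1) We always have $\Pi_F\in\overline{\mathcal M(V)}$. Suppose it lies on the relative boundary. Then some linear functional that is nonconstant on $\mathcal M(V)$ attains its minimum over the closure at $\Pi_F$. Its value at $\Pi_w$ equals that minimum for $F$-almost every $w$. This value is a rational function of $w$, so if $F$ has a density it is constant on $V_+$, a contradiction.

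The interior laws form an open set because $F\mapsto\Pi_F$ is weakly continuous. They are dense because $(1-t)F+tF_0$ is interior whenever $F_0$ is interior and $0<t\le1$.

(2) The condition is open. Since $\mathcal M(V)$ has nonempty interior in $\mathcal A(V)$, some $F_0$ satisfies it. For any $F$, the law $(1-t)F+tF_0$ then satisfies it for all but finitely many $t$.

(3) Surround $\Pi_F$ by a small simplex of full dimension in $\mathcal M(V)$, and write its vertices as finite mixtures. Then $\Pi_F$ is relatively interior to the convex hull of finitely many $\Pi_{w^j}$ that affinely span $\mathcal A(V)$. So $\Pi_F=\sum_j\alpha_j\Pi_{w^j}$ with $\sum_j\alpha_j=1$ and all $\alpha_j>0$.

Let $\tilde w^j$ be the normalized projection of $w^j$ onto $V'$. It lies in $V'_+$ when $V'$ is near $V$, and it tends to $w^j$ as $V'\to V$. Choose an affine basis among the $\Pi_{w^j}$. The corresponding $\Pi_{\tilde w^j}$ remain uniformly affinely independent. Hence $\dim\mathcal A(V')\ge\dim\mathcal A(V)$ for all nearby $V'$, and under the hypothesis they form an affine basis of $\mathcal A(V')$.

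The vector $\Pi_F-\sum_j\alpha_j\Pi_{\tilde w^j}$ is parallel to $\mathcal A(V')$ and tends to zero. It therefore equals $\sum_j\beta_j\Pi_{\tilde w^j}$ with $\sum_j\beta_j=0$ and $\beta\to0$. For $V'$ close enough, all $\alpha_j+\beta_j$ are positive, so $\Pi_F$ is relatively interior to $\mathcal M(V')$.

Finally, the vectors $\Pi_{F'}$ for laws with a density form a convex set with the same closure as $\mathcal M(V')$. The two sets therefore have the same relative interior. ∎

**Proof of Theorem 8.** Let $\mathcal K=\{k:(n-d+2)/2<k<n\}$; the size $n$ is trivial. Take $V$ in an open dense set on which Assumption 1 holds and part 1 of Lemma 6 holds for all $k\in\mathcal K$.

Suppose that $\sum_{k\in\mathcal K}\langle c_k,P^k_w\rangle$ is constant on $V_+$. By Lemma 5, the statistic with the largest index is neutral, and so it is constant. Removing it and repeating shows that every $c_k$ is constant. Thus $\mathcal A(V)$ is the entire affine hull of the product of the probability simplices. The same is true for nearby $V'$, so parts 1 and 3 of Lemma 14 apply. ∎

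The next two proofs use explicit directions in $L_k(V)$. For $T\in\Omega_{k-1}$ and $v\in V$ with $v(T^c)=0$, define $\rho_{T,v}$ by $\rho_{T,v}(T+i)=v_i$ for $i\notin T$, and by zero on all other sets. By (2),

$$
\rho_{T,v}\in C_k(V)^\perp. \tag{6}
$$

**Proof of Theorem 9.** Take $\mathcal K=\{2\}$, and fix disjoint $d$-sets $A_1,A_2,B_1,B_2\subseteq[n]$. We work on the open dense set of planes for which the following hold:

- Assumption 1 holds, and $\dim H_2(X)$ is minimal.
- Any $d$ rows of $X$ are independent.
- Any $d$ of the vectors $x(\{i\}^c)$ are independent.

On this set, $\mathcal A(V)=L_2(V)$ has constant dimension.

Let $\Phi(P)$ be the determinant of the matrix $(P(\{i,j\}))$ with rows $i\in A_1\cup A_2$ and columns $j\in B_1\cup B_2$. We first show that $\Phi$ is not identically zero on $L_2(V)$.

The functionals $v\mapsto v(\{i\}^c)$, $i\in A_1$, form a basis of the dual of $V$. Shifting their dual basis cyclically gives a basis $(v^i)_{i\in A_1}$ of $V$ with $v^i(\{i\}^c)=0$. Choose $(v^i)_{i\in B_1}$ in the same way, and put
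$$\rho=\sum_{i\in A_1\cup B_1}\rho_{\{i\},v^i}.$$
The $A_2\times B_2$ block of $\rho$ is zero. Its $A_1\times B_2$ block is $(v^i_j)$, which is nonsingular because the rows of $X$ indexed by $B_2$ are independent. Likewise its $A_2\times B_1$ block is nonsingular. So $\Phi(\rho)\ne0$. This is the leading coefficient of $t\mapsto\Phi(P+t\rho)$, and (6) proves the claim.

By Lemma 14, a generic $F$ is interior and $P=P^2_F$ has $\Phi(P)\ne0$. An element of $I_2(V)$ is a sum of one term $\ell_v$ and products $\ell_{v'}\ell_q$, with $v,v'\in V$ and $q\in\mathbb R^n$. Choose a basis $v_1,\dots,v_d$ of $V$ with $v\in\mathbb Rv_1$. Then (4) gives

$$
1-\sum_SP(S)u_S=\alpha\,\ell_{v_1}+\sum_{a=1}^d\ell_{v_a}\ell_{q_a} \tag{7}
$$

for some $\alpha\in\mathbb R$ and $q_a\in\mathbb R^n$. Comparing coefficients of $z_iz_j$ shows that $-P(\{i,j\})$ is the $(i,j)$ entry of $\sum_a(v_aq_a^\top+q_av_a^\top)$. This matrix has rank at least $2d$, because $\Phi(P)\ne0$. Hence the $2d$ vectors $v_a,q_a$ are independent.

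Let $\Xi$ be a skew-symmetric matrix indexed by $\{2,\dots,d\}$. Let $V_\Xi$ be spanned by $v_1$ and the vectors $v_a+\sum_b\Xi_{ab}q_b$, $a\ge2$. By independence, these planes form a smoothly embedded family of dimension $\binom{d-1}2$.

Since $\sum_{a,b}\Xi_{ab}\ell_{q_a}\ell_{q_b}=0$, substituting the new vectors for the $v_a$ leaves (7) unchanged. For small $\Xi$, the plane $V_\Xi$ lies in our open set, and (4) gives $P\in L_2(V_\Xi)=\mathcal A(V_\Xi)$. Part 3 of Lemma 14 completes the proof. ∎

**Proof of Proposition 11.** Let $M(P)$ have zero diagonal and off-diagonal entries $\sum_{S\ni i,j}P(S)$. Then $m^{-1}\mathcal H(RR^\top)=M(\hat P)$, which tends to $M(P^k_F)$ in probability. The relation $MW\subseteq W$ between matrices and planes is closed. It therefore suffices to show that $V$ is not invariant under $M(P^k_F)$.

Invariance is a linear condition on $P$. By Lemma 5 and part 2 of Lemma 14, we need only one direction $\rho\in C_k(V)^\perp$ that violates it.

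Fix $T\in\Omega_{k-1}$, and let $v_1,v_2$ be the first two columns of $X$. Put $v=v_1(T^c)v_2-v_2(T^c)v_1$, and let $\tilde v$ be $v$ with its entries in $T$ set to zero. Since $v(T^c)=0$,
$$M(\rho_{T,v})=1_T\tilde v^\top+\tilde v1_T^\top.$$

The determinant $v_1(T)\langle\tilde v,v_2\rangle-v_2(T)\langle\tilde v,v_1\rangle$ is a polynomial in $X$. It is nonzero at $v_1=1_{[n]}$ and $v_2=1_{\{i\}}-1_{\{j\}}$, for distinct $i,j\notin T$. So generically there is $v'\in V$ with $v'(T)=0$ and $\langle\tilde v,v'\rangle=1$. Then $M(\rho_{T,v})v'=1_T$, which does not lie in a generic $V$. ∎

### A.3 The positive result

We will show that the spaces $L_k(V)$ for any two distinct generic planes meet in codimension greater than $g$. The $g$-dimensional family of competitors then cannot cover $L_k(V)$.

Identify a function $c$ on $j$-sets with the multilinear form $\sum_Sc(S)t^S$, where $t^S=\prod_{i\in S}t_i$. Put $D_v=\sum_iv_i\,\partial/\partial t_i$. The coefficient of $t^T$ in $D_vc$ is $\sum_{i\notin T}c(T+i)v_i$.

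Call $c$ *null* for a subspace $W$ if $D_vc=0$ for all $v\in W$. Let $h_j(N,D)$ be the minimum, over subspaces $W\subseteq\mathbb R^N$ of dimension at most $D$, of the dimension of the space of null forms of degree $j$.

**Lemma 15** (Null forms).

1. *$h_2(N,D)\ge\binom N2-DN$.*
2. *$h_{i+j}(N+N',D)\ge h_i(N,D)\,h_j(N',D)$.*
3. *If $0<\varepsilon<1$ and $0\le j\le(1-\varepsilon)N/2-\sqrt{DN\log(1/\varepsilon)/2}$, then $h_j(N,D)\ge1$.*

**Proof.** Part 1 counts equations. Part 2 holds because products of null forms in disjoint variables are null, and products of two bases are independent.

For part 3 we use the usual dimension count for adding one equation to a graded system (compare Fröberg, 1985). Let $v_1,\dots,v_D$ span $W$. Let $a^r_j$ be the dimension of the space of degree-$j$ forms killed by $D_{v_1},\dots,D_{v_r}$. The operators commute, so $D_{v_{r+1}}$ maps this space into the corresponding space in degree $j-1$. Hence $a^{r+1}_j\ge a^r_j-a^r_{j-1}$.

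Put $\theta=1-\varepsilon$. Multiplying by $\theta^j$, summing over $j\ge0$, and iterating gives
$$\sum_ja^D_j\theta^j\ge\varepsilon^D(1+\theta)^N.$$

Let $s$ be the largest degree of a nonzero null form. Since $a^D_j\le\binom Nj$, a variable $Y\sim\mathrm{Binomial}(N,\theta/(1+\theta))$ satisfies $\mathbb P(Y\le s)\ge\varepsilon^D$. Its mean is at least $(1-\varepsilon)N/2$. Hoeffding's inequality, $\mathbb P(Y\le\mathbb EY-u)\le\exp(-2u^2/N)$ for $u\ge0$, now gives
$$s\ge(1-\varepsilon)N/2-\sqrt{DN\log(1/\varepsilon)/2}.$$
Partial derivatives of a null form are null, so nonzero null forms exist in every degree up to $s$. ∎

For two planes, put
$$\gamma_k(V,V')=\dim C_k(V')-\dim\big(C_k(V)\cap C_k(V')\big).$$

**Lemma 16** (Distinguishing two planes). *If $V\ne V'$ belong to $\mathrm{Gr}_+$ and $V$ satisfies Assumption 1, then*
$$\gamma_k(V,V')\ge h_{k-1}(n-d-1,2d).$$

**Proof.** Take a matrix with column space $V'$, and express each of its rows through $d$ independent rows. This shows that $V'^\perp$ is spanned by vectors with at most $d+1$ nonzero entries. Since $V\ne V'$, one of these vectors, say $a$, is not orthogonal to $V$.

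Choose $n-d-1$ nodes outside the support of $a$. Let $b$ be a form of degree $k-1$ in their variables that is null for $V+V'$. Then $c=(\sum_ia_it_i)\,b$ is multilinear of degree $k$, and
$$D_vc=\langle a,v\rangle\,b\qquad\text{for }v\in V+V'.$$
Thus $c$ is neutral for $V'$, with $\lambda=0$.

Suppose $c$ is also neutral for $V$. Then (2) becomes $b(T)X^\top a=\lambda(T)x(T^c)$, where $X^\top a\ne0$. By Assumption 1, at most one $T$ has $b(T)\ne0$. But $D_w$ with $w>0$ kills no monomial of positive degree, so $b=0$. Therefore $b\mapsto c$ induces an injection into $C_k(V')/(C_k(V)\cap C_k(V'))$. ∎

**Lemma 17.** *Under any of the conditions of Theorem 7, there is an open dense semialgebraic set $\mathcal U\subseteq\mathrm{Gr}_+$ such that $\gamma_k(V,V')>g$ for all distinct $V,V'\in\mathcal U$.*

**Proof.** In each case we require Assumption 1 on $\mathcal U$.

(a) Put $\Lambda=\sqrt{dn(1+\log(n/d))}$. The hypothesis gives $n>4\Lambda$, so $n>16d$. Consequently $d<\sqrt{dn}/4$ and $\sqrt{dn}<\Lambda/\sqrt3$. Split $n-d-1=N_1+N_2$, where
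$$N_1=4d+1+\lceil\sqrt{2dn}\,\rceil,\qquad N_2\ge n-5d-3-\sqrt{2dn}>0.$$
Part 1 of Lemma 15 gives $h_2(N_1,2d)\ge N_1(N_1-4d-1)/2\ge dn>g$.

Apply part 3 with $N=N_2$, $D=2d$ and $\varepsilon=\sqrt{d/n}$. Its upper limit for $j$ is at least

$$
\frac{N_2}2-\frac{\sqrt{dn}}2-\frac\Lambda{\sqrt2}
\ \ge\ \frac{n-3}2-\Big(\frac58+\frac1{\sqrt2}+\frac12\Big)\frac\Lambda{\sqrt3}-\frac\Lambda{\sqrt2}
\ \ge\ \frac{n-3}2-2\Lambda\ \ge\ k-3.
$$

So $h_{k-3}(N_2,2d)\ge1$. Part 2 of Lemma 15 and Lemma 16 give the result.

(b) Put $N=n-d-1\ge6d+2$. Then
$$h_2(N,2d)\ge N(N-4d-1)/2\ge dN+N/2>d(N+1)=g.$$

(c) Require also that Lemma 13 holds at every stage when any $k-3$ nodes are fixed in succession. These are finitely many generic conditions, since $k\le n/2$ implies $k-j\le(n-j)/2$.

Given distinct $V,V'\in\mathcal U$, take $a$ as in the proof of Lemma 16. Choose a set $T_0$ of $k-3$ nodes outside its support, and put $J=T_0^c$. The coordinate restrictions $V_J,V'_J\subseteq\mathbb R^J$ contain positive vectors and satisfy Assumption 1. In particular they are two-dimensional. They are distinct, because $a$ is orthogonal to just one of them.

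By Lemmas 12 and 13, the map $c\mapsto c(T_0\cup\,\cdot\,)$ sends $C_k(V')$ onto $C_3(V'_J)$. It sends $C_k(V)\cap C_k(V')$ into $C_3(V_J)\cap C_3(V'_J)$. It therefore induces a surjection of the quotients, and

$$
\gamma_k(V,V')\ge\gamma_3(V_J,V'_J)\ge h_2(n-k,4)\ge\frac{(n-k)(n-k-9)}2 .
$$

Since $n\ge33$ and $k\le n/2$, we have $n-k\ge17$. The last expression is then at least $4(n-k)\ge2n>g$. ∎

**Proof of Theorem 7.** Shrink $\mathcal U$ so that $\dim H_k(X)$ is minimal on it. By Lemma 12, $\dim L_k(V)$ has a constant value $r$ on $\mathcal U$ and is at most $r$ on all of $\mathrm{Gr}_+$.

For distinct $V,V'\in\mathcal U$, the intersection $L_k(V)\cap L_k(V')$ is either empty or a translate of $(C_k(V)+C_k(V'))^\perp$. In the latter case, Lemma 17 gives

$$
\dim\big(L_k(V)\cap L_k(V')\big)=r-\gamma_k(V,V')\le r-g-1. \tag{8}
$$

Consider the semialgebraic set
$$\mathcal J=\{(V,P):V\in\mathrm{Gr}_+,\ P\in L_k(V)\},$$
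and let $\overline{\mathcal J}$ be its closure in $\mathrm{Gr}\times\mathbb R^{\Omega_k}$. Let $\mathcal I$ be the part of $\mathcal J$ over $\mathcal U$. The linear equations defining $H_k(X)$ have constant rank there, so $\mathcal I$ is a smooth manifold of dimension $g+r$. Write $\pi(V,P)=P$. We use (F3) to show that three subsets of $\mathcal I$ have dimension less than $g+r$.

First, let $\mathcal Z_1$ consist of the pairs $(V,P)$ such that $P\in L_k(V')$ for some other $V'\in\mathcal U$. By (8), the corresponding triples $(V,V',P)$ form a set of dimension at most $2g+(r-g-1)$. So $\dim\mathcal Z_1<g+r$. The map $\pi$ is injective on $\mathcal I\setminus\mathcal Z_1$.

Second, let $\mathcal Z_2$ consist of the pairs with $P\in\pi(\overline{\mathcal J}\setminus\mathcal I)$. The set $\mathcal J\setminus\mathcal I$ has dimension at most $(g-1)+r$, and $\overline{\mathcal J}\setminus\mathcal J$ has dimension less than $g+r$. Injectivity of $\pi$ off $\mathcal Z_1$ then gives $\dim\mathcal Z_2<g+r$.

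Third, let $\mathcal Z_3$ be the set where the differential of $\pi|_{\mathcal I}$ is not injective. If it had full dimension, it would contain an open set, disjoint from $\mathcal Z_1$, on which the differential has constant rank less than $g+r$. By the constant rank theorem, $\pi$ would not be injective there. This is a contradiction.

For generic $V$, the fiber of $\mathcal Z_1\cup\mathcal Z_2\cup\mathcal Z_3$ over $V$ therefore has dimension less than $r$. It lies in the zero set of a nonzero polynomial $\Phi_V$ on $L_k(V)$. By Lemma 5 and part 2 of Lemma 14, a generic $F$ has $\Phi_V(P^k_F)\ne0$.

Fix such $V$ and $F$, and put $P=P^k_F$. Then $(V,P)$ is the only point of $\overline{\mathcal J}$ above $P$. Every competing plane and mixing law gives a point $(V',P^k_{F'})\in\mathcal J$, so $V$ is identified.

It remains to prove the rate. Since $\mathrm{Gr}$ is compact, any sequence $(V_j,P_j)\in\mathcal J$ with $P_j\to P$ has $V_j\to V$. Near $(V,P)$, the set $\mathcal J$ coincides with $\mathcal I$, and the immersion $\pi$ is bi-Lipschitz onto its image. Hence there are a constant $C$ and a neighborhood $\mathcal N$ of $P$ such that

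$$
\|\sin\Theta(V_1,V_2)\|\le C\,\|P_1-P_2\|\qquad\text{whenever }(V_i,P_i)\in\mathcal J\text{ and }P_i\in\mathcal N. \tag{9}
$$

Let $\bar P=\mathbb E\hat P$. This is the law produced by the empirical distribution of the weights, so $\bar P\in L_k(V)$ and $\bar P\to P$. Independence of the interactions gives $\mathbb E\|\hat P-\bar P\|^2\le1/m$.

Let $Q$ be the point of $L_k(\hat V)$ nearest to $\hat P$. By the choice of $\hat V$, we have $\|Q-\hat P\|\le\|\bar P-\hat P\|+1/m$. Therefore
$$\|Q-\bar P\|\le2\|\hat P-\bar P\|+1/m=O_{\mathbb P}(m^{-1/2}).$$
With probability tending to one, both $Q$ and $\bar P$ lie in $\mathcal N$. Applying (9) to $(\hat V,Q)$ and $(V,\bar P)$ gives the stated rate. ∎
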